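\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\newcommand{\diff}{\mathrm d}
\newcommand{\Me}{M_{\mathrm e}}

\begin{document}

\title{Optimum Estimation of a Population Total in Sequential Capture--Recapture Sampling\\ under General Loss Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Individuals are drawn with replacement from an unknown population, with probabilities proportional to weights that are revealed on capture, and the total weight $Z$ is to be estimated. For unit weights $Z$ is the population size; in general it is the normalizing constant of the sampled distribution. It is shown that sampling until the $r$-th recapture yields a randomized statistic whose ratio to $Z$ has exactly a gamma distribution, for every population. For any lower semicontinuous loss function of the relative error, the least risk that can be guaranteed with $c\sqrt M+O(1)$ expected draws from a population of unknown size $M$ is determined exactly, over all stopping rules and all estimators. It is attained by that statistic, with $r$ randomized between at most two values. For the confidence criterion, the least expected number of draws is also determined for each individual population, finite or infinite, up to an absolute constant, and one procedure attains it for all populations.
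\end{abstract}

\section{Introduction}

Estimating the size of a population from repeated captures is an old problem in statistics, and it reappears whenever a large set can be sampled but not listed. The classical sequential scheme, due to \citet{Goodman53}, marks the individuals as they are drawn and stops after a given number $r$ of recaptures. It is the counterpart of inverse binomial sampling for trials whose success probability grows as sampling proceeds. Goodman found the minimum variance unbiased estimator for this rule and the limit law of the number of draws. Maximum likelihood estimation and other particular rules were studied by \citet{Darroch58} and \citet{Samuel68}, and Bayes rules by \citet{Freeman72}. \citet{Massoulie06} applied the scheme to computer networks.

In a more general form of the problem, individuals are drawn with probabilities proportional to observable weights, and the quantity of interest is the total weight $Z$. Examples are the partition function of a discrete Gibbs distribution, and the degree sum of a graph whose vertices are sampled in proportion to their degrees. This version was studied by \citet{Motwani07}. For a known number $M$ of individuals and a fixed confidence level, \citet{Beretta22} proved that relative error $\epsilon$ requires order $\sqrt M/\epsilon$ draws in the worst case, and that this order suffices. For $M$ unknown they gave a procedure with $O(\sqrt M/\epsilon+\epsilon^{-2}\log M)$ draws.

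These results concern particular rules or priors, or else orders of magnitude. More is known for Bernoulli trials. The best confidence that can be guaranteed in inverse binomial sampling was found by \citet{Mendo10}. \citet{Mendo10b} determined the best asymptotic risk for a general loss function, by averaging the risk over a logarithmic scale of the parameter. \citet{Huber17} showed that attaching an exponential random variable to each trial makes the law of the relative error free of the parameter. In the two optimality results the stopping rule is given, and only the estimator is optimized.

The present paper determines the optimum for capture--recapture sampling with arbitrary weights, a general loss function and an arbitrary stopping rule. There are three main results.
\begin{enumerate}
\item Goodman's rule admits an estimator whose relative error has the same known law for every population (Theorem~\ref{teo: pivot}).
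\item With $r$ randomized between at most two values, this procedure is exactly minimax among all sequential procedures whose expected number of draws has the same leading term (Theorem~\ref{teo: opt} and Corollary~\ref{cor: minimax}). This also gives the sharp constant in the $\sqrt M/\epsilon$ law.
\item For prescribed relative error and confidence, the least expected number of draws at \emph{each} population is given, up to an absolute constant, by a formula involving only the expected sample coverage (Theorem~\ref{teo: each}). In particular, the term $\epsilon^{-2}\log M$ mentioned above is unnecessary.
\end{enumerate}

The first result applies Huber's device to a weighted form of the estimator of \citet{Schnabel38}; a related Poisson embedding of the recaptures, for equal weights, appears in \citet{Arratia16}. The lower bound in the second starts from the logarithmic averaging of \citet{Mendo10b}, and is in the spirit of the invariance principle for sequential problems of \citet{Kiefer57}. The third uses the algorithm of \citet{Dagum00} as a subroutine, and its lower bound is obtained by randomly deleting individuals that have not been captured.

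Section~\ref{parte: prel} describes the model and Section~\ref{parte: res} states the main results. Specific loss functions are treated in Section~\ref{parte: disc}. Proofs are collected in Appendix~\ref{parte: proofs}.

\section{Preliminaries}
\label{parte: prel}

A \emph{population} is a non-empty, finite or countable set of individuals with weights $w_i>0$ and total $Z=\sum_i w_i<\infty$. The number of individuals is denoted as $M$, and $\pi_i=w_i/Z$. The \emph{effective size} is
\begin{equation}
\Me=\Big(\sum_i\pi_i^2\Big)^{-1}.
\end{equation}
It is at most $M$, with equality when the weights are equal.

Individuals are drawn independently with probabilities $\pi_i$. Each draw reveals the weight of the individual and which of the earlier draws, if any, produced the same individual. Nothing else is observed. A draw that repeats an earlier individual is a \emph{recapture}. The total weight of the distinct individuals in the first $n$ draws is denoted as $W_n$, with $W_0=0$. The \emph{expected coverage} is
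\begin{equation}
C(n)=\frac{\E[W_n]}{Z}=1-\sum_i\pi_i(1-\pi_i)^n .
\end{equation}

A \emph{procedure} consists of an almost surely finite stopping time $N\geq0$ and an estimator $\hat Z\in[0,\infty]$ based on the first $N$ draws. Both may be randomized. Its \emph{risk} at a given population is $\eta=\E[L(\hat Z/Z)]$. Only one condition is placed on the loss function.

\begin{assumption}
\label{assum: L}
The function $L:[0,\infty]\to[0,\infty]$ is lower semicontinuous.
\end{assumption}

This covers normalized mean square error, $L(x)=(x-1)^2$, and normalized mean absolute error, $L(x)=|x-1|$. It also covers, for $0<\epsilon<1$,
\begin{equation}
\label{eq: L conf}
L(x)=\begin{cases}0&\text{if } |x-1|\leq\epsilon,\\ 1&\text{otherwise.}\end{cases}
\end{equation}
A procedure whose risk under \eqref{eq: L conf} is at most $\delta$ for every population will be called an \emph{$(\epsilon,\delta)$-procedure}.

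For $r\in\mathbb N$, let $G_r$ be a gamma random variable with density $\nu^{r-1}e^{-\nu}/(r-1)!$, and let
\begin{equation}
\label{eq: kappa eta}
\kappa_r=\E\big[\sqrt{2G_r}\big]=\frac{\sqrt2\,\Gamma(r+1/2)}{\Gamma(r)},
\qquad
\eta_r=\min_{\Omega\in[0,\infty]}\E[L(\Omega G_r)].
\end{equation}
The minimum exists because the expectation is lower semicontinuous in $\Omega$, by Fatou's lemma. A minimizer will be denoted as $\Omega_r$. The option of not sampling is represented by $\kappa_0=0$ and $\eta_0=\min\{L(0),L(\infty)\}$, the latter being attained at $\Omega_0\in\{0,\infty\}$. For $c\geq0$, let
\begin{equation}
\label{eq: eta star}
\eta^*(c)=\min\Big\{\sum_{r\geq0}q_r\eta_r \;:\; q_r\geq0,\ \sum_{r\geq0}q_r=1,\ \sum_{r\geq0}q_r\kappa_r\leq c\Big\}.
\end{equation}
Thus $\eta^*$ is the non-increasing lower convex envelope of the points $(\kappa_r,\eta_r)$. Since $\kappa_r\to\infty$, the feasible set is convex and compact in $\ell^1$. The objective is affine and lower semicontinuous, so the minimum is attained at an extreme point. An extreme point has at most two non-zero entries, because three non-zero entries could be perturbed in opposite directions without altering either constraint.

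Large populations with a given pattern of weights are described as follows. The \emph{$m$-fold replication} of a base population has $m$ individuals of weight $w_j$ for each individual $j$ of the base. The populations with unit weights are the replications of a single individual. The limit $m\to\infty$ corresponds to the limit $p\to0$ in inverse binomial sampling.

\section{Main results}
\label{parte: res}

Let $N_r$ be the number of draws up to and including the $r$-th recapture. Let $E_1,E_2,\ldots$ be independent exponential variables with mean $1$, independent of the draws, and define
\begin{equation}
S_r=\sum_{n=1}^{N_r}W_{n-1},\qquad T_r=\sum_{n=1}^{N_r}W_{n-1}E_n .
\end{equation}
Neither statistic requires any prior knowledge of the population.

\begin{theorem}
\label{teo: pivot}
For every population and every $r\in\mathbb N$, the ratio $T_r/Z$ has the distribution of $G_r$.
\end{theorem}

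The population therefore affects only the number of draws, which is described next. The limit law behind the second part is known; see \citet{Goodman53} for equal weights and \citet{Camarri00} for unequal weights.

\begin{proposition}
\label{prop: size}
Let $r\in\mathbb N$. For every finite population,
\begin{equation}
\label{eq: size}
\E[N_r]\leq\kappa_r\sqrt M+r+1 .
\end{equation}
For the $m$-fold replication of any base population, $\E[N_r]/\sqrt{\Me}\to\kappa_r$ as $m\to\infty$.
\end{proposition}

Given $L$ and $c$, let $q$ be a minimizer in \eqref{eq: eta star} with at most two non-zero entries. The procedure $\mathcal P_c$ first selects $r$ with probability $q_r$. If $r\geq1$ it takes $N=N_r$ and $\hat Z=\Omega_rT_r$. If $r=0$ it takes $N=0$ and $\hat Z=\Omega_0$. By Theorem~\ref{teo: pivot}, its risk equals $\eta^*(c)$ for every population.

A competing procedure could stop between recaptures, adapt the number of recaptures to the data, or exploit a known pattern of weights. The next theorem shows that none of these lowers the asymptotic risk.

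\begin{theorem}
\label{teo: opt}
Consider a loss function satisfying Assumption~\ref{assum: L}, a number $c\geq0$, and the $m$-fold replications of any base population. Among all procedures, possibly depending on the base population, such that
\begin{equation}
\label{eq: budget}
\limsup_{m\to\infty}\frac{\E[N]}{\sqrt{\Me}}\leq c,
\end{equation}
the quantity $\limsup_{m\to\infty}\eta$ has a minimum. This minimum equals $\eta^*(c)$ and is attained by $\mathcal P_c$.
\end{theorem}

Applying the theorem to unit weights, and using \eqref{eq: size}, gives the exact minimax risk.

\begin{corollary}
\label{cor: minimax}
Among all procedures that satisfy $\E[N]\leq c\sqrt M+o(\sqrt M)$ uniformly over populations of size $M$, the supremum of the risk over all populations has minimum $\eta^*(c)$. This is attained by $\mathcal P_c$, for which $\E[N]\leq c\sqrt M+\sum_rq_r(r+1)$ for every finite population.
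\end{corollary}

These results describe the regime in which the captured individuals carry a small part of the total weight. A population may instead be small relative to the required precision, or have most of its weight on a few individuals. Fewer draws may then suffice. For the loss function \eqref{eq: L conf}, all cases are described by
\begin{equation}
\label{eq: n star}
n^*=\min\Big\{n\in\mathbb N \;:\; n\,\epsilon^2\,C(n)\geq\big(1-C(n)+\epsilon\big)\log\frac1\delta\Big\},
\end{equation}
which depends on the population through $C$.

\begin{theorem}
\label{teo: each}
There is an absolute constant $K$ such that the following hold for all $0<\epsilon\leq1/16$ and $0<\delta\leq1/4$.
\begin{enumerate}
\item\label{item: lower} Every $(\epsilon,\delta)$-procedure has $\E[N]\geq n^*/K$ at every population.
\item\label{item: upper} There is an $(\epsilon,\delta)$-procedure with $\E[N]\leq Kn^*$ at every population.
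\item\label{item: gamma} For $r=\lceil4\epsilon^{-2}\log(1/\delta)\rceil$, the choice $N=N_r$, $\hat Z=T_r/r$ is an $(\epsilon,\delta)$-procedure, and it has $\E[N]\leq34n^*$ at every population with $C(n^*)\leq1/2$.
\end{enumerate}
\end{theorem}

The lower bound involves no supremum over populations. An $(\epsilon,\delta)$-procedure designed to be fast at one particular population, with knowledge of all its weights, can thus improve on the procedure of part~\ref{item: upper} by at most a constant factor.

\begin{corollary}
\label{cor: unknown M}
The procedure in part~\ref{item: upper} of Theorem~\ref{teo: each}, which does not use $M$, satisfies
\begin{equation}
\E[N]\leq K\left(\frac{2\sqrt{M\log(1/\delta)}+2\log(1/\delta)}{\epsilon}+1\right).
\end{equation}
\end{corollary}

\section{Discussion and applications}
\label{parte: disc}

Corollary~\ref{cor: minimax} is exact for every loss function and every value of $c$, but it constrains only the leading term of $\E[N]$ for large $M$. Theorem~\ref{teo: each} is non-asymptotic and applies to each population, but it does not identify the best constant. Some consequences for common quality criteria are given below.

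\subsection{Confidence}

For the loss function \eqref{eq: L conf}, let $\lambda=(1+\epsilon)/(1-\epsilon)$. Differentiating with respect to $\Omega$ in \eqref{eq: kappa eta} gives, for $r\geq1$,
\begin{equation}
\Omega_r=\frac{2\epsilon}{r\log\lambda},\qquad
1-\eta_r=\Pr\left[\frac{r\log\lambda}{\lambda-1}\leq G_r\leq\frac{r\lambda\log\lambda}{\lambda-1}\right].
\end{equation}
The second expression coincides with the optimum confidence obtained by \citet{Mendo10} for inverse binomial sampling. By Corollary~\ref{cor: minimax}, the best leading constant for an $(\epsilon,\delta)$-procedure is $c^*(\epsilon,\delta)=\inf\{c:\eta^*(c)\leq\delta\}$.

This can be compared with the case in which $M$ is known. Consider procedures that need only have confidence $1-\delta$ for populations with exactly $M$ individuals. Let $n(M,\epsilon,\delta)$ be the infimum, over these procedures, of the supremum of $\E[N]$ over those populations, and let $c^\circ(\epsilon,\delta)=\limsup_{M\to\infty}n(M,\epsilon,\delta)/\sqrt M$.

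\begin{proposition}
\label{prop: conf}
Let $\delta\in(0,1)$, and let $\Phi$ be the standard normal distribution function. Then
\begin{equation}
\lim_{\epsilon\to0}\epsilon\,c^*(\epsilon,\delta)=\lim_{\epsilon\to0}\epsilon\,c^\circ(\epsilon,\delta)=\sqrt2\,\Phi^{-1}(1-\delta/2).
\end{equation}
\end{proposition}

This identifies the constant in the bound of \citet{Beretta22}, and shows that knowing $M$ does not reduce it. At $95\%$ confidence the number of draws is approximately $2.77\sqrt M/\epsilon$.

Theorem~\ref{teo: each} also applies when bounds in terms of $M$ give no information. For example, if $w_i=i^{-\beta}$, $i\in\mathbb N$, with $\beta>1$, then $1-C(n)$ has order $n^{-1+1/\beta}$. For fixed $\delta$, the least expected number of draws therefore has order $\epsilon^{-2\beta/(2\beta-1)}$.

\subsection{Mean square error}

The conditional mean of $T_r$ given the draws is $S_r$. If $L$ is convex, Jensen's inequality shows that replacing $T_r$ by $S_r$ cannot increase the risk. For $L(x)=(x-1)^2$ the randomization of $r$ can be removed as well.

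\begin{proposition}
\label{prop: MSE}
For $r\in\mathbb N$, the non-randomized procedure $N=N_r$, $\hat Z=S_r/(r+1)$ satisfies
\begin{equation}
\frac{\E[(\hat Z-Z)^2]}{Z^2}\leq\frac1{r+1}
\end{equation}
for every population. No procedure with $\E[N]\leq\kappa_r\sqrt M+o(\sqrt M)$ can guarantee a smaller value, even for populations with unit weights.
\end{proposition}

Thus Goodman's stopping rule, with Schnabel's estimator multiplied by $r/(r+1)$, is minimax among all sequential procedures of the same asymptotic cost.

\subsection{Mean absolute error}

For $L(x)=|x-1|$, let $\nu_r$ be the median of $G_{r+1}$. Differentiating in \eqref{eq: kappa eta} gives $\Omega_r=1/\nu_r$ and $\eta_r=2\nu_r^re^{-\nu_r}/r!$. By convexity, the non-randomized estimator $S_r/\nu_r$ has risk at most $\eta_r$ for every population.

The same reasoning answers a question of \citet[section 4.2]{Mendo10b} about inverse binomial sampling. If $N$ is the number of trials up to the $r$-th success, $r\geq2$, and $T=E_1+\cdots+E_N$, then $pT$ is distributed as $G_r$ \citep{Huber17}. Since $\E[1/T\mid N]=1/(N-1)$, the estimator $\hat p=\Omega/(N-1)$ satisfies $\E[L(\hat p/p)]\leq\E[L(\Omega/G_r)]$ for all $p$ and every convex $L$. With $L(x)=|x-1|$ and the optimum $\Omega$, this is the global guarantee conjectured there.

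\subsection{Unbiased estimation}

Theorem~\ref{teo: pivot} gives unbiased estimators of several functions of a normalizing constant. The estimator $S_r/r$ is unbiased for $Z$, with variance at most $Z^2/r$. For $r\geq2$, $(r-1)/T_r$ is positive and unbiased for $1/Z$. Denoting the digamma function by $\psi$, the estimator $\log T_r-\psi(r)$ is unbiased for $\log Z$, and its variance is exactly $\psi'(r)$ for every population.

\appendix

\section{Proofs}
\label{parte: proofs}

\begin{proof}[Proof of Theorem~\ref{teo: pivot}]
Let $B_n$ be the indicator that draw $n$ is a recapture, and let $x_n=W_{n-1}/Z$. Conditioned on the first $n-1$ draws and on $E_1,\ldots,E_{n-1}$, the variable $B_n$ is Bernoulli with mean $x_n$ and is independent of $E_n$. For $s\geq0$, the conditional means of $(1+s)^{B_n}$ and $\exp(-sx_nE_n)$ are therefore $1+sx_n$ and $1/(1+sx_n)$. It follows that
\[
\prod_{k=1}^n(1+s)^{B_k}\exp(-sx_kE_k),\quad n\geq0,
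\]
is a martingale with mean $1$. It is bounded by $(1+s)^r$ up to time $N_r$. This time is almost surely finite, because any given individual is drawn infinitely often. Optional stopping gives $\E[\exp(-sT_r/Z)]=(1+s)^{-r}$, which is the Laplace transform of $G_r$.
\end{proof}

The number $R_n$ of recaptures in the first $n$ draws does not exceed the number of pairs of equal draws. Hence
\begin{equation}
\label{eq: pairs}
\E[R_n]\leq\frac{n^2}{2\Me}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop: size}]
The event $N_r>n$ occurs if and only if the first $n$ draws contain more than $n-r$ distinct individuals. For given $M$, its probability is largest when the weights are equal \citep{Wong73}. To see this, fix two individuals, and condition on which draws fall on this pair and on the outcomes of all other draws. If $j\geq1$ draws fall on the pair, both individuals appear with probability $1-t^j-(1-t)^j$, where $t$ and $1-t$ are their relative probabilities. This is largest for $t=1/2$. Consequently, among the maximizers on the closed simplex, one with least $\sum_i\pi_i^2$ must be uniform.

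For equal weights, let $V_j$ be the number of recaptures that occur while exactly $j$ distinct individuals have been seen, $1\leq j<M$. These variables are independent, with $\Pr[V_j\geq v]=(j/M)^v$. A Poisson variable with mean $j/M$ is at least $v$ with probability at most $(j/M)^v/v!$, so it is stochastically smaller than $V_j$. For $1\leq k\leq M$, the event $N_r-r\geq k$ is the same as $V_1+\cdots+V_{k-1}\leq r-1$. Thus
\begin{equation}
\label{eq: tail}
\Pr[N_r-r\geq k]\leq\Pr\left[G_r>\frac{k(k-1)}{2M}\right]\leq\Pr\big[\sqrt{2MG_r}>k-1\big].
\end{equation}
The left-hand side is $0$ for $k>M$. Summing over $k\geq1$ gives \eqref{eq: size}.

Consider now a base population with total $Z_0$ and probabilities $p_j$, and let $\sigma^2=\sum_jp_j^2$. Its $m$-fold replication has $Z=mZ_0$ and $\Me=m/\sigma^2$. The $m$ copies of individual $j$ will be called \emph{class} $j$. The weights of successive draws are independent and bounded, have mean $Z_0\sigma^2$, and have a law that does not depend on $m$. For $n\leq N_r$, the sum of the first $n$ of them differs from $W_n$ by at most $rZ_0$. By \eqref{eq: pairs}, $N_r\to\infty$ in probability. The strong law of large numbers then gives $T_r/(Z_0\sigma^2N_r^2/2)\to1$ in probability. By Theorem~\ref{teo: pivot}, $N_r/\sqrt{\Me}$ converges in law to $\sqrt{2G_r}$.

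To obtain convergence of the means, fix a class $j$. Let $N'$ be the number of draws from this class up to the $r$-th recapture within it. By \eqref{eq: tail}, $\E[N'^2]=O(m)$. The variable $N_r$ is at most a sum of $N'$ geometric variables with parameter $p_j$, independent of $N'$. Hence $\E[N_r^2]=O(m)$, and $N_r/\sqrt{\Me}$ is uniformly integrable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{teo: opt}]
By Theorem~\ref{teo: pivot} and Proposition~\ref{prop: size}, $\mathcal P_c$ satisfies \eqref{eq: budget} and has risk $\eta^*(c)$. For the lower bound, consider any procedure satisfying \eqref{eq: budget}, and let $\bar\eta=\limsup_{m\to\infty}\eta$. It may be assumed that $\bar\eta<\infty$. Let $m_0$ be such that $\eta$ and $\E[N]$ are finite for all $m\geq m_0$. It will be shown that, on a logarithmic average over $m$, the procedure behaves as a mixture of rules with a fixed number of recaptures.

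The notation $Z_0$, $p_j$, $\sigma^2$ of the preceding proof is retained. The procedure is allowed to observe the class of each draw, which can only enlarge the set of procedures. A \emph{history} $h$ records the classes of a finite sequence of draws and which of them are the same individual. Suppose that $h$ has $r$ recaptures and $k_j$ distinct individuals of class $j$. Let $A=\sum_j\binom{k_j}2$, and let $p(h)$ be the product of the class probabilities of its draws. The probability of $h$ is
\begin{equation}
\label{eq: lik}
P_m(h)=p(h)\,m^{-r}\prod_j\prod_{i=0}^{k_j-1}\left(1-\frac im\right).
\end{equation}
The probability of stopping exactly at $h$ with $\hat Z\in\diff y$ is $P_m(h)\Lambda_h(\diff y)$, where the measure $\Lambda_h$ does not depend on $m$.

Let $m$ be random, with probabilities $1/(m\ell_H)$ on $\{m_0,\ldots,H\}$, where $\ell_H=\sum_{m=m_0}^H1/m$. Let $R$ and $A$ refer to the history at stopping, and define
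\[
Y=\frac N{\sqrt{\Me}},\qquad X=\frac Am,\qquad U=\frac{\hat Z}Z,\qquad \Omega=\frac{\hat Z}{Z_0\max\{A,1\}} .
\]
The vector $(R,Y,X,U,\Omega)$ takes values in the compact space $\{0,1,\ldots,\infty\}\times[0,\infty]^4$. Let $Q$ be a weak limit of its law along a sequence $H\to\infty$. Since $\ell_H\to\infty$, the averaged risk has limit superior at most $\bar\eta$, and the averaged value of $Y$ has limit superior at most $c$. Lower semicontinuity gives
\begin{equation}
\label{eq: Q bounds}
\E_Q[L(U)]\leq\bar\eta,\qquad \E_Q[Y]\leq c .
\end{equation}
The law $Q$ is described in three steps.

\emph{Step 1.} By \eqref{eq: pairs} and Markov's inequality, the open set $\{R\geq r,\ Y<y\}$ has probability at most $y^2/(2r)$ for each $H$, and hence under $Q$. Since $Y<\infty$ by \eqref{eq: Q bounds}, it follows that $Q$-almost surely $R<\infty$, and $Y>0$ whenever $R\geq1$.

Let $A_n$ be the value of $A$ after $n$ draws, and let $A_n'$ be the number of pairs of these draws that have the same class. Then $0\leq A_n'-A_n\leq nR_n$. The law of the sequence $(A_n')$ does not depend on $m$, and $A_n'/\binom n2\to\sigma^2$ almost surely. Together with \eqref{eq: pairs}, this shows that for each $y>0$
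\[
\max_{n\leq y\sqrt{\Me}}\left|\frac{A_n}m-\frac{n^2}{2\Me}\right|\to0\quad\text{in probability as }m\to\infty .
\]
Since $A_n$ is non-decreasing, $\min\{X,x\}-\min\{Y^2/2,x\}\to0$ in probability for each $x>0$. Therefore $X=Y^2/2$ under $Q$. Also, the open set $\{0<X<\infty,\ U\neq\Omega X\}$ has probability $0$ for each $H$, and hence under $Q$. In summary, $Q$-almost surely on $\{R\geq1\}$,
\begin{equation}
\label{eq: step 1}
0<X<\infty,\qquad Y=\sqrt{2X},\qquad U=\Omega X .
\end{equation}

\emph{Step 2.} Fix $r\geq1$. For a continuous function $f$ with support in $[a,b]\subset(0,\infty)$, let $I(f)=\int_0^\infty f(x)x^{r-1}e^{-x}\,\diff x$. Every index $i$ in \eqref{eq: lik} is at most $\sqrt{2A}$, and the sum of these indices is $A$. Thus the double product equals $\exp(-A/m+o(1))$ as $A\to\infty$, uniformly in $h$ and in $A/m\in[a,b]$. Convergence of Riemann sums gives, uniformly over the histories with $r$ recaptures,
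\begin{equation}
\label{eq: riemann}
\sum_{m\geq1}\frac{P_m(h)}m\,f(A/m)=p(h)A^{-r}\big(I(f)+o(1)\big)\quad\text{as }A\to\infty .
\end{equation}

Fix a non-negative function $f_0$ of the same type with $I(f_0)=1$, and enlarge $[a,b]$ to contain its support. Let $\tilde f=f-I(f)f_0$, so that $I(\tilde f)=0$. Given $\theta>0$, by \eqref{eq: riemann} there is $A_0\geq bm_0$ such that, for $A\geq A_0$, the sum for $\tilde f$ is in absolute value at most $\theta$ times the sum for $f_0$. If also $A\leq aH$, all non-zero terms of both sums have $m_0\leq m\leq H$.

Let $\chi$ be continuous on $[0,\infty]$, with $|\chi|\leq1$. The variable $\Omega$ is a function of $h$ and $\hat Z$ only. Multiplying by $\chi(\Omega)/\ell_H$, integrating with respect to $\Lambda_h$ and summing over $h$ gives
\[
\big|\E[\tilde f(X)\chi(\Omega);\ R=r,\ A_0\leq A\leq aH]\big|\leq\theta\max f_0 .
\]
The other values of $A$ contribute only when $m<A_0/a$ or $m>aH/b$, an event whose probability tends to $0$ as $H\to\infty$. Since $\theta$ is arbitrary,
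\[
\E_Q[f(X)\chi(\Omega);\ R=r]=I(f)\,\E_Q[f_0(X)\chi(\Omega);\ R=r].
\]
In view of \eqref{eq: step 1}, this means that under $Q$, conditioned on $R=r$, the variable $X$ is distributed as $G_r$ and is independent of $\Omega$.

\emph{Step 3.} For a history without recaptures, \eqref{eq: lik} gives $P_m(h)\leq p(h)$ and $P_m(h)\to p(h)$ as $m\to\infty$. By Fatou's lemma, the measure $\sum_hp(h)\Lambda_h$, summed over these histories, has total mass at most $1$. For any $y$ and any $t>1$, the sum of $1/m$ over the integers such that $1/t<y/(mZ_0)<t$ is at most $1+2\log t$. Consequently
\[
\Pr[R=0,\ 1/t<U<t]\leq\frac{1+2\log t}{\ell_H}\to0 .
\]
Thus $U\in\{0,\infty\}$ holds $Q$-almost surely on $\{R=0\}$.

Let $q_r=Q[R=r]$. By Step~1, $\sum_{r\geq0}q_r=1$. Steps 1 and 2 give $\E_Q[Y]\geq\sum_rq_r\kappa_r$, and the three steps together give $\E_Q[L(U)]\geq\sum_rq_r\eta_r$. By \eqref{eq: Q bounds}, $q$ is feasible in \eqref{eq: eta star} and $\bar\eta\geq\eta^*(c)$.
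\end{proof}

In the proof of Theorem~\ref{teo: each}, $\Delta$ denotes $\log(1/\delta)$. For a given $n$, let $u_i=(1-\pi_i)^n$ be the probability that individual $i$ is absent from $n$ draws. The indicators of absence of two different individuals have non-positive covariance, because $1-\pi_i-\pi_j\leq(1-\pi_i)(1-\pi_j)$. The Kullback--Leibler divergence is denoted as $D(\cdot\|\cdot)$.

\begin{lemma}
\label{lemma: deletion}
Let $n\in\mathbb N$ and $0<s\leq1/2$, and let $B$ be a set of individuals with $\mu=\sum_{i\in B}\pi_iu_i>0$. Consider two joint laws for a sequence of $n$ draws and a set of deleted individuals.
\begin{itemize}
\item Under $P$, the draws are made from the whole population. Then each individual of $B$ that has not been drawn is deleted independently with probability $s$.
\item Under $P'$, each $i\in B$ is deleted independently with probability $su_i$. Then the draws are made from the remaining population (arbitrarily, if it is empty).
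\end{itemize}
Then $D(P\|P')\leq s+2ns^2\mu(1-\mu)$.
\end{lemma}

\begin{proof}
Let $\rho$ be the sum of $\pi_i$ over the deleted individuals. Under $P$ it is smaller than $1$ and has mean $s\mu$. A sequence of draws that avoids the deleted set is $(1-\rho)^{-n}$ times as probable in the remaining population as in the whole population. Under $P$, the deletions are conditionally independent given the draws, and divergence is additive over independent coordinates. Therefore
\begin{equation}
\label{eq: chain}
D(P\|P')=\sum_{i\in B}d_i+n\E_P[\log(1-\rho)],
\end{equation}
where $d_i$ is the expected divergence of the conditional law of the deletion of $i$ from the Bernoulli law with mean $su_i$. The sum is finite, as the bound below shows. Explicitly,
\begin{align*}
d_i&=su_i\log\frac1{u_i}+u_i(1-s)\log(1-s)-(1-su_i)\log(1-su_i)\\
&=su_i\log\frac1{u_i}+\sum_{l\geq2}\frac{s^l(u_i-u_i^l)}{l(l-1)} .
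\end{align*}
Since $\mu>0$, all $\pi_i$ are smaller than $1$. The inequalities
\[
\log\frac1{u_i}\leq n\pi_i+\frac{n\pi_i^2}{1-\pi_i},\qquad
n\pi_i(1-\pi_i)^{n-1}\leq1,\qquad
u_i-u_i^l\leq(l-1)n\pi_iu_i
\]
give $\sum_{i\in B}d_i\leq s+n\mu\sum_{l\geq1}s^l/l$. By Jensen's inequality, the last term in \eqref{eq: chain} is at most $n\log(1-s\mu)=-n\sum_{l\geq1}(s\mu)^l/l$. The terms with $l=1$ cancel, and
\[
D(P\|P')\leq s+n\sum_{l\geq2}\frac{s^l(\mu-\mu^l)}l\leq s+n\mu(1-\mu)\sum_{l\geq2}s^l .
\]
The last sum is at most $2s^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{teo: each}, part~\ref{item: lower}]
It may be assumed that $\Delta\geq5$. Otherwise, the median of $35$ independent runs has error probability at most $(3/4)^{35/2}<e^{-5}$, its expected number of draws is $35\E[N]$, and $n^*$ is non-decreasing in $\Delta$.

Fix a population with $\E[N]<\infty$, and let $n_0=\lfloor8\E[N]\rfloor$. The event
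\[
F=\{N\leq n_0,\ |\hat Z/Z-1|\leq\epsilon\}
\]
has probability at least $7/8-\delta\geq3/4$. Throughout, $Z$ in this definition is the total of the fixed population.

Suppose that one individual of weight $3\epsilon Z$ is added. For the enlarged population, $F$ has probability at least $(3/4)(1+3\epsilon)^{-n_0}$. It also implies an error, because $1+\epsilon<(1-\epsilon)(1+3\epsilon)$. Hence $\delta\geq(3/4)e^{-3\epsilon n_0}$, which gives $n_0\epsilon\geq\Delta/4$. Setting $n=4n_0$,
\begin{equation}
\label{eq: n eps}
n\epsilon\geq\Delta\geq5,\qquad n\leq32\E[N].
\end{equation}

For $k\in\mathbb N$, let $B_k=\{i:\pi_i\leq k/n\}$ and $\mu_k=\sum_{i\in B_k}\pi_iu_i$. It will be shown that
\begin{equation}
\label{eq: mu k}
\Delta\mu_k\leq128k^2n\epsilon^2(1-\mu_k)\quad\text{whenever }\mu_k\geq8k\epsilon .
\end{equation}
Apply Lemma~\ref{lemma: deletion} with $B=B_k$ and $s=4k\epsilon/\mu_k$. The internal randomness of the procedure is adjoined to both laws, which does not change the divergence. Under $P$, the deleted fraction $\rho$ has mean $4k\epsilon$, and by the covariance property above
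\[
\Var[\rho]\leq\sum_{i\in B_k}\pi_i^2su_i\leq\frac{4k^2\epsilon}n .
\]
Chebyshev's inequality gives $P[\rho\leq2k\epsilon]\leq1/(n\epsilon)\leq1/5$. Thus $F'=F\cap\{2\epsilon<\rho<1\}$ has $P[F']\geq1/2$. On $F'$,
\[
\hat Z\geq(1-\epsilon)Z>(1+\epsilon)(1-\rho)Z,
\]
which is an error for the remaining population. Hence $P'[F']\leq\delta$. The data processing inequality gives $D(P\|P')\geq\Delta/2-\log2$, and Lemma~\ref{lemma: deletion} then yields
\[
\frac{32k^2n\epsilon^2(1-\mu_k)}{\mu_k}\geq\frac\Delta2-\log2-\frac12\geq\frac\Delta4 .
\]
This proves \eqref{eq: mu k}.

If $\pi_i>1/n$ then $u_i<1/e<1-u_i$. Therefore
\begin{equation}
\label{eq: 2C}
1-\mu_k\leq1-\mu_1=C(n)+\sum_{i\notin B_1}\pi_iu_i\leq2C(n).
\end{equation}
Let $V=n\epsilon^2C(n)/\Delta$. If $C(n)\geq1/4$, then \eqref{eq: n eps} gives $V\geq\epsilon/4$. Otherwise $\mu_1\geq1/2\geq8\epsilon$, and \eqref{eq: mu k} and \eqref{eq: 2C} give $V\geq1/512$. In both cases $\epsilon\leq32V$. Using \eqref{eq: mu k} and \eqref{eq: 2C} again,
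\[
\mu_k\leq\max\{8k\epsilon,\ 256k^2V\}=256k^2V\quad\text{for all }k .
\]
Since $u_i\leq e^{-(k-1)}$ when $\pi_i>(k-1)/n$,
\[
1-C(2n)+\epsilon=\sum_i\pi_iu_i^2+\epsilon\leq\sum_{k\geq1}e^{-(k-1)}\mu_k+32V\leq K_0V
\]
for an absolute integer constant $K_0\geq2$. As $C$ is non-decreasing, the inequality in \eqref{eq: n star} holds at $K_0n$. Hence $n^*\leq K_0n\leq32K_0\E[N]$.
\end{proof}

\begin{lemma}[{\citet[$\mathcal{AA}$ theorem]{Dagum00}}]
\label{lemma: DKLR}
For $\epsilon,\delta\in(0,1)$ there is a sequential estimator with the following properties. Given independent copies of any random variable in $[0,1]$ with mean $x>0$ and variance $v$, it returns $\hat x$ with $\Pr[|\hat x/x-1|\leq\epsilon]\geq1-\delta$. Its expected sample size is at most an absolute constant times $\max\{v,\epsilon x\}\log(2/\delta)/(\epsilon x)^2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{teo: each}, parts~\ref{item: upper} and \ref{item: gamma}]
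Let $a=\Delta/\epsilon^2$, $b=\Delta/\epsilon$ and $g(x)=(a(1-x)+b)/x$. Then $n^*$ is the least $n$ such that $n\geq g(C(n))$. Note that $\Delta>1$ and $b>16$.

The procedure runs independent stages with $n=1,2,4,\ldots$ In each stage, $n$ draws are made and the individuals obtained are marked. Let $W$ be their total weight, and let $x=W/Z$. Then $n$ further draws are made, of which $J$ give an individual marked in this stage and $J'=n-J$ do not. The stage is \emph{accepted} if
\begin{equation}
\label{eq: accept}
J\geq aJ'/n+b .
\end{equation}
After the first accepted stage, $x$ is estimated by Lemma~\ref{lemma: DKLR}, with parameters $\epsilon/2$ and $\delta$, from the indicators that new draws are marked. The output is $\hat Z=W/\hat x$. Since $|\hat x/x-1|\leq\epsilon/2$ implies $|x/\hat x-1|\leq\epsilon$, this is an $(\epsilon,\delta)$-procedure. Given $x$, the last step takes at most $K_1g(x)$ draws on average, for an absolute constant $K_1$.

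The cost of the last step is controlled by the inequality
\begin{equation}
\label{eq: g accept}
g(x)\Pr[\text{acceptance}\mid x]\leq32n .
\end{equation}
Acceptance is impossible if $n<b$. Assume then that $n\geq b$, so that $a\leq n^2$. Condition \eqref{eq: accept} implies both $J'\leq n^2/a$ and $J\geq n(a+b)/(n+a)$. There are three cases.
\begin{itemize}
\item Let $x>1/2$. Write $t=n(1-x)$ and $y=n^2/a\geq1$. Then $t\Pr[J'\leq y\mid x]\leq4y$. This is immediate for $t\leq2y$, and follows from Chebyshev's inequality for $t>2y$. Since $g(x)\leq2at/n+2n$, the left-hand side of \eqref{eq: g accept} is at most $10n$.
\item Let $x\leq1/2$ and $n\geq a/4$. By Markov's inequality the probability of acceptance is at most $x(n+a)/(a+b)$. Since $g(x)\leq(a+b)/x$, the left-hand side is at most $5n$.
\item Let $x\leq1/2$ and $n<a/4$. Acceptance requires $J>3n/4$, which has probability at most $16x/n$ by Chebyshev's inequality. The left-hand side is at most $16(a+b)/n\leq32n$.
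\end{itemize}
By \eqref{eq: g accept} and the independence of the stages, the expected cost of the last step is at most $16K_1$ times the expected total cost of the stages.

It remains to bound the latter. For $n\geq16n^*$, the monotonicity of $C$ gives
\begin{equation}
\label{eq: nC}
nC(n)\geq16\big(a(1-C(n^*))+b\big)\geq16\big(a(1-C(n))+b\big)\geq256 .
\end{equation}
The variable $x$ has mean $C(n)$. Its variance is at most $\sum_i\pi_i^2u_i(1-u_i)\leq C(n)/n$, because $n\pi_iu_i\leq1$. Thus $J$ has mean $nC(n)$ and variance at most $2nC(n)$, and
\begin{equation}
\label{eq: J}
\Pr[J<nC(n)/2]\leq1/32 .
\end{equation}
By Markov's inequality, $\Pr[J'>8n(1-C(n))]\leq1/8$. Outside these two events, \eqref{eq: nC} implies \eqref{eq: accept}. Each stage with $n\geq16n^*$ is therefore accepted with probability at least $3/4$. Since the cost only doubles from one stage to the next, the expected total cost of the stages is at most an absolute constant times $n^*$. This proves part~\ref{item: upper}.

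For part~\ref{item: gamma}, $r=\lceil4a\rceil$. Theorem~\ref{teo: pivot} and Chernoff's bound show that the error probability is at most $2\exp(-r(\epsilon-\log(1+\epsilon)))\leq2\delta^{1.9}\leq\delta$. Suppose that $C(n^*)\leq1/2$, and let $n=16n^*$. The first inequality in \eqref{eq: nC} gives $nC(n)/2\geq4a$. By \eqref{eq: J}, a block of $2n$ draws contains at least $r$ recaptures of individuals from that block with probability at least $31/32$. Successive blocks are independent, so $\E[N_r]\leq(32/31)\,2n\leq34n^*$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor: unknown M}]
By concavity, $1-C(n)\leq\sum_i\pi_i/(1+n\pi_i)\leq M/(M+n)$. With the notation of the preceding proof, this gives $g(C(n))\leq2aM/n+b$. The right-hand side is at most $n$ when $n\geq2\sqrt{aM}+2b$. Hence $n^*\leq2\sqrt{aM}+2b+1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop: conf}]
For $r\geq1$, $1-\eta_r$ is the largest probability that $\log G_r$ lies in an interval of length $\log\lambda$, and $\log\lambda\sim2\epsilon$ as $\epsilon\to0$. As $r\to\infty$, the distribution function of $\sqrt r\log(G_r/r)$ converges uniformly to $\Phi$, and $\kappa_r\sim\sqrt{2r}$. For each fixed $r$, $1-\eta_r\to0$ as $\epsilon\to0$. These facts imply that
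\[
\sup_{r\geq0}\left|1-\eta_r-\big(2\Phi(\epsilon\kappa_r/\sqrt2)-1\big)\right|\to0\quad\text{as }\epsilon\to0 .
\]
Since $\Phi$ is increasing and concave on $[0,\infty)$, Jensen's inequality in \eqref{eq: eta star} gives $1-\eta^*(y/\epsilon)\leq2\Phi(y/\sqrt2)-1+o(1)$ for each $y>0$. Taking the largest $r$ with $\kappa_r\leq y/\epsilon$ gives the reverse inequality. This proves the result for $c^*$.

Corollary~\ref{cor: minimax} implies $c^\circ\leq c^*$. For the converse, take $c>c^\circ(\epsilon,\delta)$ and $t>1$. For each $\bar M$ not smaller than some $M_0$ there is a procedure with confidence $1-\delta$ and $\E[N]\leq c\sqrt{\bar M}$ for all populations of size $\bar M$. Truncate it after $\lfloor tc\sqrt{\bar M}\rfloor$ draws, which adds at most $1/t$ to its error probability. The bounds $c\sqrt{\bar M}$ and $\delta+1/t$ then also hold for a population of $m\leq\bar M$ unit weights. This is seen by adding $\bar M-m$ individuals and letting their weights tend to $0$, since the number of draws is bounded and the interval in \eqref{eq: L conf} is closed.

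Now fix $\alpha>0$ and $r\in\mathbb N$, and consider $m$ unit weights with $m$ unknown. Compute $T_r$, set $\bar M=\max\{M_0,\lceil(1+\alpha)T_r/r\rceil\}$, and run the truncated procedure for $\bar M$ on new draws. By Theorem~\ref{teo: pivot},
\[
\Pr[\bar M<m]\leq\delta_r=\Pr[G_r<r/(1+\alpha)],\qquad
\E\big[\sqrt{\bar M}\big]\leq\sqrt{(1+\alpha)m}+O(1).
\]
When $\bar M<m$, the second phase takes at most $tc\sqrt m$ draws. Applying Theorem~\ref{teo: opt} to the combined procedure gives
\[
c^*(\epsilon,\ \delta+1/t+\delta_r)\leq\kappa_r+c\big(\sqrt{1+\alpha}+t\delta_r\big),
\]
where $t$ and $r$ are taken large enough that $\delta+1/t+\delta_r<1$. Let $c$ decrease to $c^\circ(\epsilon,\delta)$, multiply by $\epsilon$, and let $\epsilon\to0$. Then let $r\to\infty$, so that $\delta_r\to0$, and finally let $t\to\infty$ and $\alpha\to0$. This yields $\liminf_{\epsilon\to0}\epsilon c^\circ(\epsilon,\delta)\geq\sqrt2\,\Phi^{-1}(1-\delta/2)$.
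\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop: MSE}]
Since $\E[(\Omega G_r-1)^2]=r(r+1)\Omega^2-2r\Omega+1$, the minimizer is $\Omega_r=1/(r+1)$, and $\eta_r=1/(r+1)$. The latter also holds for $r=0$. The stated bound follows from Theorem~\ref{teo: pivot} and Jensen's inequality.

For $r\geq1$, $\kappa_{r+1}-\kappa_r=\kappa_r/(2r)$. The quotients $(\eta_r-\eta_{r+1})/(\kappa_{r+1}-\kappa_r)$ are therefore
\[
\frac1{2\kappa_1}\quad\text{for }r=0,\qquad \frac{2r}{(r+1)(r+2)\kappa_r}\quad\text{for }r\geq1 .
\]
This sequence is positive and decreasing. Hence the points $(\kappa_r,\eta_r)$ lie on a decreasing convex polygon, and $\eta^*(\kappa_r)=1/(r+1)$. Theorem~\ref{teo: opt}, applied to unit weights, completes the proof.
\end{proof}

\end{document}
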